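# Pricing the Mist: A Short Proof for Buffering and Scheduling with Limited Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a push-out buffer with at least two slots. Packets have work at most $W$ and profit at most $V$, and up to $M\ge1$ packets per cycle hide both values until they are first processed. For $V,W\ge2$, Cohen and Scalosub showed that their randomized algorithm SA is $O(M\log W\log V)$-competitive against an oblivious adversary. We give a shorter route to this guarantee, based on one pricing inequality. Applied to an algorithm that merely keeps the most profitable packets of a fixed time block, the inequality gives the stronger ratio $2(M+4)\lceil\log_2W\rceil$, assuming $W$ is known. With different prices, it proves the original theorem for SA and its variant SA\*, for all values of their parameters. We also give a short proof of the accompanying lower bound.

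## 1. Introduction

A network element often learns what a packet costs and what it is worth only by starting to process it. When its buffer is bounded, it must therefore discard traffic that it has never examined. Cohen and Scalosub [1] modelled this situation. Their main theorem [1, Theorem 7] says that their algorithm, Speculatively Admit (SA), has competitive ratio

$$
O\Big(\Big[\frac Mr+\delta_W\delta_V\Big]\ell_W\ell_V\Big). \tag{1}
$$

Here $r$ is the probability of examining an unknown packet in a cycle. Work values are split into $\ell_W$ classes, within which they differ by a factor of at most $\delta_W$. The parameters $\ell_V$ and $\delta_V$ do the same for profits.

In this work we derive (1) by putting a price on each packet. To illustrate, take a buffer with three slots. One is used for examining unknown packets, and the other two hold the best packets seen so far, say of profits 3 and 5. The price of entry is then 3. If we examine a packet of profit 7, our holdings grow by 4, its surplus over the price. Thus the surpluses of the examined packets add up to what we hold, while no price exceeds half of what we hold. Since a profit is at most a surplus plus a price, these two facts let us bound the profit of the optimum.

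### 1.1 System Model

We use the model of [1]. The buffer holds at most $B\ge2$ packets. Each cycle has three steps:

1. *Transmission:* completed packets leave.
2. *Arrival:* new packets arrive one at a time. They may be accepted or rejected, and buffered packets may be dropped.
3. *Processing:* one buffered packet, freely chosen, receives one unit of work.

A packet $p$ needs $w(p)\in\{W_0,\dots,W\}$ units of work, where $W_0\ge1$, and yields profit $v(p)\in\{1,\dots,V\}$ when transmitted. A *$K$-packet* shows both values on arrival. A *$U$-packet* shows them only after its first unit of work, which is called *parsing*. At most $M$ $U$-packets arrive per cycle.

The throughput $TP$ is the total profit transmitted. A randomized algorithm Alg is *$c$-competitive* if $TP(\mathrm{OPT})\le c\,\mathbb E[TP(\mathrm{Alg})]$ for every finite input fixed in advance, where OPT is an optimal offline schedule. We write $x^+=\max\{x,0\}$.

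### 1.2 Related Work

Competitive buffer management is surveyed in [4]. Packets that differ in both work and profit, with both known on arrival, are studied in [5, 6]. The present model and the bounds that we reprove are due to Cohen and Scalosub [1, 2], and also appear in Cohen's thesis [3]. We know of no later simplification. From [1, 2] we take the sampling rule, the hard input distribution, and the count in Lemma 6. Like them, we use random class selection [7], reservoir sampling [8], and averaging over a random input [9].

Closest to our algorithm is that of Fung, Poon and Zheng [10] for equal-length intervals. It chooses the odd or the even time slots at random, and keeps the heaviest interval arriving in each chosen slot. Borodin and Karavasilis [11] combined it with a random choice of length. We adapt this idea to a buffer that sees only a sample of its input.

Splitting a value into a price and a surplus is a standard way to prove prophet inequalities [12, 13, 14]. Measuring an item by its gain over the item it displaces is familiar from allocation with free disposal [15].

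### 1.3 Our Contribution

In Section 2 we reprove the lower bound of [1, Theorem 1] by showing that no cycle is worth more than $1/(W-1)$ to an online algorithm in expectation. No reasoning about the structure of a best online policy is needed.

Section 3 describes the concepts behind the upper bounds. In Section 4 we obtain (1) with a simpler algorithm, Shortlist (SL). It has no profit classes, and its timetable does not depend on the buffer state. Its analysis needs no invariant protecting accepted packets from being dropped. The resulting bound (Theorem 3) is stronger than (1), since $\delta_V$ and $\ell_V$ disappear.

In Section 5 we obtain (1) for SA itself and for SA\* (Theorem 5). This proof keeps the fill/flush distinction of [1], which is built into those algorithms, and reaches the same constant. A single choice of prices replaces the separate treatments in [1] of known packets, unknown packets, the case $M=0$, and SA\*.

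The upper bounds are proved in three short appendices. No proof relies on a cited result.

## 2. Lower Bounds

### 2.1 Adversaries with One Slot

**Theorem 1** ([1, Theorem 1]). *Let $M\ge1$ and $W\ge2$, and suppose that $V>1$ or $W_0<W$. Put $D=V(W-1)+1-W_0$. Every randomized algorithm has competitive ratio at least*

$$
\frac{V(W-1)}{2W_0}\Big[1-\Big(1-\frac1D\Big)^{MW_0}\Big],
$$

*even against an offline schedule with one buffer slot.*

*Proof.* The assumptions give $D\ge1$. Let $N$ be a multiple of $2W_0$, and release $M$ $U$-packets in each of $N$ cycles. Independently, each packet is *good* (work $W_0$, profit $V$) with probability $1/D$, and otherwise *bad* (work $W$, profit 1).

The offline schedule uses periods of $2W_0$ cycles. It accepts one good packet in the first half of each period, if there is one, and completes it in the second half. Its expected throughput is

$$
\frac{NV}{2W_0}\big[1-(1-1/D)^{MW_0}\big].
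$$

During these $N$ cycles, pay the online algorithm $D/(W-1)$ for parsing a good packet, nothing for parsing a bad one, and $1/(W-1)$ for any other unit of work. A completed bad packet has been paid 1, and a completed good packet has been paid $(D+W_0-1)/(W-1)=V$. The payments therefore cover the profit of all packets completed in these cycles.

Whatever the algorithm has seen, an unparsed packet is good with probability $1/D$. So each cycle pays at most $1/(W-1)$ in expectation. At most $B$ packets are completed later, and the expected online throughput is thus at most $N/(W-1)+BV$.

A competitive guarantee holds for each input, and hence on average. Dividing the two expectations and letting $N\to\infty$ proves the theorem. ∎

Since $D\le V(W-1)$, and $1-e^{-x}\ge(1-1/e)\min\{x,1\}$ for $x\ge0$, we obtain the following.

**Corollary 2.** *Under the assumptions of Theorem 1, its bound is at least $\frac{e-1}{2e}\min\{M,\,V(W-1)/W_0\}$.*

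### 2.2 Adversaries with a Larger Buffer

For $W_0=1$, [1] also derives the bound $\frac D2(1-p_0)$ from a Markov chain. There $1-p_0$ is the stationary departure rate of a queue with arrival rate $M/D$ and at most one departure per step. That bound is therefore at most $\frac12\min\{M,D\}$.

The chain can be avoided. When $W_0=1$, a one-slot schedule can complete a good packet in every cycle in which one arrives. This doubles the bound of Theorem 1, giving the formula stated in [2]. By Corollary 2, the doubled bound is at least $(1-1/e)\min\{M,D\}$, which exceeds the Markov bound for every $B$.

## 3. Algorithmic Concepts

All the algorithms below share three ingredients.

*Sample one unknown packet.* Fix $r\in(0,1]$. In each cycle in which $U$-packets arrive, with probability $r$ a uniformly random one of them becomes the *probe*. One slot suffices for choosing it: the $k$-th $U$-packet of the cycle replaces the current candidate with probability $1/k$. We regard these coins as tossed afresh in every cycle, whether or not the algorithm uses them.

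A packet is *sampled* if it is a $K$-packet or a probe. With

$$
\mu=\max\{1,M/r\},
$$

every packet is sampled with probability at least $1/\mu$, independently of the coins of earlier cycles.

*Select a class.* The packets are partitioned into classes. At the start, the algorithm selects one class uniformly at random, independently of the sampling coins.

*Set the price before sampling.* In the analysis, a packet's price is the part of its profit that the algorithm may forgo even if the packet is sampled. Prices are fixed before the coins of the packet's cycle are tossed. Lemma 7 then handles all the probability, leaving two deterministic inequalities to check for each algorithm.

## 4. Competitive Algorithms

### 4.1 Classification

Fix a partition of the work values into $\ell_W$ *work classes*, with values in the same class differing by a factor of at most $\delta_W$. Let $w_i$ be the largest value in class $i$, and put $b=B-1$.

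SL selects a work class $i$ and a bit $s$ uniformly at random. It cuts time into consecutive *blocks* of $bw_i$ cycles, and calls a block *active* if its index has parity $s$. The selected class consists of the packets of work class $i$ that arrive in active blocks. As $(i,s)$ varies, these $2\ell_W$ classes partition the input.

### 4.2 The SL Algorithm

SL collects packets during an active block and completes them during the next block. It keeps a *list* of $b$ entries. To *offer* a packet $p$ means the following: if $p$ is in work class $i$ and $v(p)$ exceeds the least profit on the list, then $p$ replaces an entry of least profit.

> **Algorithm SL**
>
> *At the start of an active block:* reset the list to $b$ dummy entries of profit 0.
>
> *In each cycle of an active block:*
> 1. Offer each $K$-packet as it arrives, and hold the probe in the spare slot.
> 2. If there is a probe, parse it and then offer it. Otherwise, process any buffered packet.
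>
> *In each cycle of an inactive block:* reject all arrivals and process any buffered packet.

The buffer holds only the untransmitted listed packets and the current probe, so $B$ slots suffice. A packet left off the list in step 2 is dropped at the start of the next arrival step. A listed packet keeps its entry when it is transmitted, so within an active block only offers change the list. SL needs to know the work classes, but neither $M$ nor $V$.

### 4.3 Performance Analysis

The following theorem is proved in Appendix B.

**Theorem 3.** *For $B\ge2$, $M\ge0$, $r\in(0,1]$ and any partition into work classes, SL is $2(\mu+\delta_W+2)\,\ell_W$-competitive.*

This ratio is at most $4(\mu+\delta_W\delta_V)\ell_W\ell_V$ for every classification of the profits. Hence SL attains (1).

### 4.4 Concrete Classifications

For an integer $d\ge2$, use the work classes $[1,d],(d,d^2],\dots$, so that $\delta_W\le d$ and $\ell_W\le\lceil\log_dW\rceil$. Take $r=1$, and $d=2$ or $d=M+1$.

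**Corollary 4.** *For $B\ge2$, $M\ge1$ and $W\ge2$, SL achieves ratio $2(M+4)\lceil\log_2W\rceil$ if $W$ is known. If $M$ is also known, it achieves ratio $(4M+6)\lceil\log_{M+1}W\rceil$.*

By Corollary 2, the second bound is optimal up to a constant factor when $W_0=1$ and $W^{\varepsilon}\le M\le VW$ for a fixed $\varepsilon>0$.

## 5. The SA and SA\* Algorithms

We now describe the algorithms of [1]. In addition to the work classes, fix $\ell_V$ profit classes, with values in the same class differing by a factor of at most $\delta_V$. A *combined class* consists of the packets with a given work class and profit class, judged by their original work.

SA selects a combined class $C$ uniformly at random and sets $G=C$. Call a buffered packet *secured* if it is known to belong to $G$. The current probe has the highest priority, secured packets come next, and all other packets come last. Ties are broken by arrival order, and the top packet is processed. (In [1], probes are called admitted packets and secured packets are called $G^K$-packets.) SA alternates between two states, starting with fill.

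*Fill.* SA accepts the $K$-packets of $G$ and the probe, pushing out a lowest-priority packet if the buffer is full. A new candidate for the probe takes the slot of the previous one. If a $K$-packet of $G$ arrives when $B-1$ packets are secured, any probe is dropped first. Other arrivals are accepted only into free slots.

*Flush.* As soon as $B$ packets are secured, SA rejects all arrivals until these $B$ packets have been transmitted. It then returns to fill.

SA\* makes three changes:

- With the classes taken as intervals, $G$ is the union of the combined classes whose work class is no higher, and whose profit class is no lower, than those of $C$.
- Packets may be accepted during a flush, but they neither displace nor delay the $B$ packets being flushed.
- Other rules may be used to order the packets within each priority level.

The following theorem is proved in Appendix C.

**Theorem 5** ([1, Theorems 7 and 10]). *For $B\ge2$, $M\ge0$ and $r\in(0,1]$, both SA and SA\* are $\big[\mu+(\delta_W+1)\delta_V\big]\ell_W\ell_V$-competitive.*

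For $M\ge1$ this is (1). For $M=0$ it is the bound $O(\delta_W\delta_V\ell_W\ell_V)$ of [1].

## 6. Conclusions and Future Work

One pricing inequality gives the guarantees of SA and SA\*, and a stronger guarantee for a simpler algorithm. It also shows where the terms of (1) come from: the surpluses contribute $M/r$, and the prices contribute $\delta_W\delta_V$. We leave open (i) the optimal ratio when $W$ is superpolynomial in $M$, and (ii) how SL performs on realistic traffic.

## Appendix A. Preliminaries

Fix an input and an optimal schedule OPT. For a class $C$, let $X_C$ be the set of packets of $C$ that OPT transmits. We write $TP$ for the throughput of the online algorithm.

**Lemma 6.** *Of the packets of work at least $a$ that OPT transmits, at most $B+L/a$ arrive in any $L$ consecutive cycles.*

*Proof.* At most $L/a$ of these arrivals are completed within the $L$ cycles. All the others are in OPT's buffer at the end of the last one. ∎

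**Lemma 7.** *Suppose an algorithm selects one of $m$ classes and samples as in Section 3. Suppose that, whenever $C$ is selected, each $p\in X_C$ has a price $\theta(p)\ge0$ determined by the coins of the cycles before its arrival, and that every execution satisfies*

$$
\text{(S)}\quad\sum_{p\in X_C\text{ sampled}}\big(v(p)-\theta(p)\big)^+\le TP,
\qquad\qquad
\text{(P)}\quad\sum_{p\in X_C}\theta(p)\le\kappa\, TP .
$$

*Then the algorithm is $m(\mu+\kappa)$-competitive.*

*Proof.* Let $\mathbb E_C$ denote expectation given that $C$ is selected. Each $p$ is sampled with probability at least $1/\mu$, independently of $\theta(p)$. Taking expectations in (S) and (P) therefore gives

$$
\sum_{p\in X_C}v(p)\;\le\;\sum_{p\in X_C}\mathbb E_C\big[(v(p)-\theta(p))^+\big]+\sum_{p\in X_C}\mathbb E_C[\theta(p)]\;\le\;(\mu+\kappa)\,\mathbb E_C[TP].
$$

Summing over $C$ yields $TP(\mathrm{OPT})\le m(\mu+\kappa)\,\mathbb E[TP]$. ∎

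## Appendix B. Proof of Theorem 3

Let $C$ be the class given by $(i,s)$. For $p\in X_C$, let $\theta(p)$ be the least profit on the list just before $p$ would be offered. For a $K$-packet this is at its arrival, and for a $U$-packet it is at the end of its arrival step. The probe is offered last in its cycle, so $\theta(p)$ is determined by the coins of earlier cycles.

Consider an active block, and let $T$ be the total profit on the list at its end. The listed packets need at most $bw_i$ further units of work, and the next block provides that many. So SL earns at least $T$ from the arrivals of this block.

*Surpluses.* The total on the list starts at 0 and never decreases. Each sampled $p\in X_C$ arriving in the block raises it by exactly $(v(p)-\theta(p))^+$. These surpluses therefore sum to at most $T$.

*Prices.* Each price is the least of $b$ entries whose total is at most $T$, so it is at most $T/b$. Apply Lemma 6 with $L=bw_i$ and $a=w_i/\delta_W$. At most $B+\delta_Wb\le(\delta_W+2)b$ packets of $X_C$ arrive in the block, so their prices sum to at most $(\delta_W+2)T$.

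Summing over the active blocks gives (S), and (P) with $\kappa=\delta_W+2$. Lemma 7 with $m=2\ell_W$ completes the proof. ∎

## Appendix C. Proof of Theorem 5

The argument is the same for SA and SA\*. First, no secured packet is dropped in the fill state. Fewer than $B$ packets are secured there, so a full buffer either contains a packet of lower priority or consists of $B-1$ secured packets and a probe. In the latter case the rules give up the probe. A flush transmits all $B$ packets with which it begins. As the input is finite, every packet secured in the fill state is eventually transmitted.

Call a cycle *closed* if the algorithm is flushing at the end of its arrival step. This happens exactly when an earlier flush is unfinished, or when the secured packets left after transmission and the arriving $K$-packets of $G$ together number at least $B$. Both conditions are determined by the coins of earlier cycles. For $p\in X_C$, set $\theta(p)=v(p)$ if $p$ arrives in a closed cycle, and $\theta(p)=0$ otherwise.

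*Surpluses.* A sampled packet of $X_C$ arriving in a cycle that is not closed is secured in that cycle, on arrival or on parsing. It is therefore transmitted, which gives (S).

*Prices.* Let $a$ be the least work value and $u$ the greatest profit value of $C$. Every packet of $G$ has work at most $\delta_Wa$ and profit at least $u/\delta_V$. The closed cycles of one flush are consecutive and are all spent on its $B$ packets, so there are at most $B\delta_Wa$ of them.

By Lemma 6, at most $(\delta_W+1)B$ packets of $X_C$ arrive in these cycles. Their total price is at most $(\delta_W+1)Bu$, while the flush earns at least $Bu/\delta_V$. Distinct flushes transmit distinct packets, so (P) holds with $\kappa=(\delta_W+1)\delta_V$.

Lemma 7 with $m=\ell_W\ell_V$ completes the proof. ∎
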